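# Gaussian and Robust Kronecker Product Covariance Estimation: Leverages and Admissible Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far $n$ observed $p\times q$ matrices can lie from their own Gaussian Kronecker product fit, and how unevenly they can be weighted before Tyler's version of the fit ceases to exist. One lattice polytope answers both questions. We compute its support function for all $p,q,n$ by a recursion that follows Euclid's algorithm on $p$ and $q$. In the Gaussian case the polytope is exactly the set of possible leverage vectors. This yields the sharp bound on the Mahalanobis distance of an observation, with the mean known or unknown. In the robust case, for $n>p/q+q/p$ and almost every sample, the weighted estimator exists precisely when the weights lie in the interior of the polytope, and it is then unique.

## 1. Introduction

A fitted covariance matrix is often used to judge the observations it was fitted to. Outliers are flagged by their Mahalanobis distances, and robust procedures reweight the data according to these distances. Since every observation pulls the fit towards itself, the distances obey deterministic constraints.

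For vectors in $\mathbb R^p$ with known mean these constraints are classical. The squared distances divided by $n$, called leverages, lie in $[0,1]$ and add up to $p$, and every such vector occurs (Horn, 1954). The same set governs Tyler's (1987) estimator. For $n>p$ points in general position with positive weights adding up to $p$, the weighted estimator exists exactly when all weights are below $1$ (see also Barthe, 1998).

For matrix-valued data one usually assumes that the covariance is a Kronecker product (KP) of a $p\times p$ and a $q\times q$ factor (Dutilleul, 1999). Mahalanobis distances are used for outlier detection in this model too (Mayrhofer et al., 2025). Soloveychik and Trushin (2016) treated the Gaussian and the Tyler KP estimators side by side and asked how many observations each of them needs. We ask a different question about the same two estimators: *how can the fit be shared among the observations?*

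The answer depends on the arithmetic of $p$ and $q$. Tile a $p\times q$ rectangle by repeatedly cutting off the largest possible square. We show that the minimum of any linear function of the leverages is a weighted sum of the areas of these squares, with weights given by an explicit $2\times2$ matrix recursion.

Section 2 formulates the Gaussian problem and Section 3 reviews earlier work. Section 4 states the main result, outlines its proof and works out the case $p=q+1$. Section 5 treats the robust estimator. The proofs are in Sections 6 and 7.

### 1.1. Notations

A *sample* of size $p\times q$ is a tuple $X=(X_1,\dots,X_n)$ of $p\times q$ matrices. Data are real, but complex samples appear in the proofs. The samples $X$ and $(AX_iB^{-1})_i$, with $A,B$ invertible, are called *equivalent*. We write $\|\cdot\|$ for the Frobenius norm, $|P|$ for the determinant and $\langle\cdot,\cdot\rangle$ for the scalar product on $\mathbb R^n$. Throughout,
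$$g=\gcd(p,q),\qquad \Delta=npq-p^2-q^2 ,$$
so that $\Delta>0$ means $n>p/q+q/p$. Interiors and boundaries are taken in the hyperplane $\sum_i h_i=pq$.

## 2. Gaussian Setting and Problem Formulation

Suppose the mean is known to be zero. The Gaussian likelihood equations for the positive definite factors are
$$P=\frac1{qn}\sum_i X_iQ^{-1}X_i^\top,\qquad Q=\frac1{pn}\sum_i X_i^\top P^{-1}X_i. \tag{1}$$
By geodesic convexity (Wiesel, 2012), their solutions are exactly the maximum likelihood estimates (MLEs). The squared Mahalanobis distance of $X_i$ is
$$\tau_i(P,Q)=\operatorname{Tr}\big(P^{-1}X_iQ^{-1}X_i^\top\big).$$
Its *leverage* is $h_i=\tau_i/n$, evaluated at an MLE.

Put $Y_i=P^{-1/2}X_iQ^{-1/2}/\sqrt n$. Then $h_i=\|Y_i\|^2$, and (1) becomes
$$\sum_i Y_iY_i^*=qI_p,\qquad \sum_i Y_i^*Y_i=pI_q. \tag{2}$$
We call a sample satisfying (2) *balanced* and write $h(Y)=(\|Y_i\|^2)_i$. Every real balanced $Y$ arises in this way, from $X=\sqrt n\,Y$. The set of possible leverage vectors is therefore
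$$\Pi=\Pi_n(p,q)=\{h(Y): Y\text{ real and balanced}\},$$
and our problem is to determine it. From (2) we read off
$$\sum_i h_i=pq,\qquad 0\le h_i\le\min(p,q)^2. \tag{3}$$
In general these conditions are not sufficient.

## 3. Leverages and Weights: State of the Art

- **Existence.** The set $\Pi$ is nonempty exactly when some sample has an MLE. Following Soloveychik and Trushin (2016), Drton et al. (2021) and Améndola et al. (2021), this was settled by Derksen and Makam (2021, Theorem 1.2). An MLE exists almost surely if $\Delta\ge0$ or $\Delta=-g^2$, and never exists otherwise.

- **Quantum marginals.** A complex balanced sample defines a bipartite quantum state of rank at most $n$ with maximally mixed marginals. Klyachko (2004) characterized the spectra of states with given marginals through Schubert calculus, and found the largest possible eigenvalue when the rank is unrestricted. For $p=q$ all spectra occur (Bürgisser et al., 2011). Li (2018), building on Clausen and Meier (1993), found the lexicographically largest spectrum for uniform marginals. It is proportional to the areas of the squares in Euclid's tiling. When $n$ is at least the number of squares, this gives one vertex of $\Pi$ up to permutations.

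- **Quiver moduli.** Samples are representations of the Kronecker quiver (King, 1994), and $h$ is the moment map of the torus that rescales the arrows. Over $\mathbb C$, moment map convexity (Atiyah, 1982) thus leads to a polytope spanned by the images of the torus fixed points. There can be exponentially many of these. Weist (2009) constructed tree-shaped fixed points by gluing along unimodular decompositions of $(p,q)$. Boos and Franzen (2020) expressed the tangent weights at a fixed point through a graded Euler form. They found the fixed point with open attracting cell for dimensions $(2,2r+1)$ and rapidly decreasing arrow weights.

We use these last two ideas, as well as Schofield's (1992) method of deducing generic block forms from the vanishing of extensions. To our knowledge, the following contributions are new:

- an explicit extremal sample and a sharp inequality for every $p,q,n$ and every linear function of the leverages;
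- the resulting exact description of the weights for which the robust KP estimator exists.

## 4. Main Results and Arguments

### 4.1. The Main Statement

We work with finite sums $\sum_d\alpha_dt^d$ having integer coefficients and real exponents.

**Definition 1 (Euclidean recursion).** Given $c\in\mathbb R^n$, start from
$$(a,b)=(p,q),\qquad G=\begin{pmatrix}-1&\sum_i t^{c_i}\\0&-1\end{pmatrix},\qquad\text{and let}\quad S=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
Step $k=1,2,\dots$ has two parts.

1. If $G_{12}=0$, the recursion *fails*. Otherwise let $s_k$ be the lowest exponent of $G_{12}$ and let $m_k=\min(a,b)$. Multiply $G_{12}$ by $t^{-s_k}$ and $G_{21}$ by $t^{s_k}$.
2. If $a=b$, stop. If $a>b$, replace $a$ by $a-b$ and $G$ by $S^\top GS$. If $a<b$, replace $b$ by $b-a$ and $G$ by $SGS^\top$.

If the recursion does not fail, set
$$\kappa_n(c)=\sum_k m_k^2\,(s_1+\dots+s_k). \tag{4}$$

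The numbers $m_k$ are the sides of the squares in Euclid's tiling.

**Theorem 1.** *If the recursion fails for some $c$, then $\Pi$ is empty. Otherwise:*

1. *$\min_{h\in\Pi}\langle c,h\rangle=\kappa_n(c)$ for every $c\in\mathbb R^n$.*
2. *$\Pi$ is a convex polytope with integer vertices. In particular,*
$$\Pi=\{h:\langle c,h\rangle\ge\kappa_n(c)\text{ for all }c\in\mathbb R^n\}.$$
*Complex balanced samples give the same set.*
3. *If $\Delta=-g^2$, then $\Pi$ is the single point $(pq/n,\dots,pq/n)$. In all other cases $\dim\Pi=n-1$.*

*Proof.* See Section 6.6. ∎

Thus the largest leverage an observation can have is
$$H_n(p,q)=pq-\kappa_n(0,1,\dots,1).$$
When the mean is unknown, the $X_i$ in (1) and in $\tau_i$ are replaced by their deviations from the sample mean.

**Corollary 1.** *Let the mean be unknown, $n\ge2$ and $\Pi_{n-1}(p,q)\ne\emptyset$. The minimum of $\langle c,h\rangle$ over all samples having an MLE is $\kappa_{n-1}(c')$, where $c'$ lists the roots of $\frac{d}{dz}\prod_i(z-c_i)$. In particular,*
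$$\tau_i\le(n-1)\,H_{n-1}(p,q),$$
*and this bound is attained.*

*Proof.* See Section 6.7. ∎

For $q=1$ this is the bound $\tau_i\le n-1$ of Samuelson (1968) and Olkin (1992).

### 4.2. Sketch of the Proof

- **Lower bounds.** Assign heights $\eta$ to the rows $v$ and the columns $u$. Suppose that, in suitable orthonormal bases, $(Y_i)_{vu}=0$ whenever $\eta(v)-\eta(u)>c_i$. Then (2) gives $\langle c,h\rangle\ge q\sum\eta(v)-p\sum\eta(u)$. One linear surjectivity condition guarantees that *every* sample has such bases.

- **Extremal samples.** We build a sample whose nonzero entries form a tree. Each step of Euclid's algorithm joins two smaller trees by the cheapest edge that cannot be removed by a change of bases. This choice preserves the surjectivity condition, so the final tree certifies its own optimality.

- **Filling the polytope.** Each tree supplies an invariant polynomial, which bounds a weighted Tyler objective from below. The objective is linear in the weights, so the bound extends to convex combinations. Approximate minimizers then produce the required balanced samples.

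### 4.3. $p=q+1$ Case Study

Let $n\ge2$, $c_1\le\dots\le c_n$ and $\rho=\sum_{i\ge2}t^{c_i-c_1}$. The first step has $m_1=q$ and $s_1=c_1$, and it leaves
$$(a,b)=(1,q),\qquad G_{12}=\rho,\qquad G_{22}=\rho-1.$$
There remain $q$ unit squares. From now on $G_{22}$ is unchanged, and each update replaces $G_{12}$ by $t^{-s_k}G_{12}-1+\rho$.

Consider words in the letters $2,\dots,n$, where the letter $i$ costs $c_i-c_1$. Up to the accumulated shift, the exponents of $G_{12}$ are the costs of a list of words, initially the single letters. The update removes a cheapest word from the list and inserts its one-letter extensions. Hence
$$\kappa_n(c)=pq\,c_1+\text{total cost of the $q$ cheapest nonempty words}. \tag{5}$$

In particular, $H_n(q+1,q)$ is $pq$ minus the total length of the $q$ shortest nonempty words on $n-1$ letters. For $11\times10$ matrices we get $H_3=88$ and $H_4=93$. The bound $100$ from (3) is reached only when $n\ge11$.

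For $p=3$, $q=2$, $n=3$, formula (5) reads
$$\kappa_3(c)=\min(4c_1+c_2+c_3,\ 3c_1+3c_2).$$
So $\Pi$ is the hexagon whose vertices are the permutations of $(4,1,1)$ and $(3,3,0)$:
$$\Pi_3(3,2)=\{h:\ h_1+h_2+h_3=6,\ |h_i-h_j|\le3\}. \tag{6}$$
The vector $(4,2,0)$ is not in $\Pi$, although each of its subset sums is attained by some point of $\Pi$. Unlike the vector case, the leverages cannot be described by bounding the total leverage of each group of observations.

### 4.4. Remarks

If $q$ divides $p$, then $G_{11}=-1$ throughout, and each update deletes one lowest term of $G_{12}$. Thus $\kappa_n(c)$ is $q^2$ times the sum of the $p/q$ smallest $c_i$, and (3) describes $\Pi$ exactly.

In general there are at most $\max(p,q)$ steps. By (9) below, each entry of $G$ has at most $npq+p^2+q^2$ terms. Hence $\kappa_n(c)$ is computed with a number of additions and comparisons polynomial in $p,q,n$.

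Theorem 1 also applies to states on $\mathbb C^p\otimes\mathbb C^q$ of rank at most $n$ with maximally mixed marginals. The spectral decomposition of such a state gives a balanced sample, so $pq$ times its spectrum lies in $\Pi$. Conversely, every vertex of $\Pi$ is $pq$ times such a spectrum. Indeed, $h(Y)$ is the diagonal of the Gram matrix of the $Y_i$. It is therefore a convex combination of the permutations of the Gram spectrum, all of which lie in $\Pi$, and if it is a vertex it equals one of them. Consequently the largest possible eigenvalue is $H_n(p,q)/pq$, and the least entropy is attained at one of the trees of Section 6.4.

## 5. Robust Kronecker Product Covariance Estimation with Weights

### 5.1. Robust Setting and Problem Formulation

Let all $X_i$ be nonzero, and let the weights $w_i\ge0$ satisfy $\sum_iw_i=pq$. The weighted Tyler KP estimator minimizes
$$f_w(P,Q)=\sum_iw_i\ln\tau_i(P,Q)+q\ln|P|+p\ln|Q|. \tag{7}$$
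Equal weights give the robust estimator of Soloveychik and Trushin (2016). Unequal weights arise from repeated observations, bootstrap resampling and mixture models. The objective is unchanged when either factor is rescaled, so we minimize over
$$\mathcal M=\{(P,Q)\text{ positive definite}:|P|=|Q|=1\}.$$
We want to know for which weights the minimum exists.

### 5.2. The Main Statement

**Theorem 2.** *Let $X$ have a density on the space of real samples. With probability one, the following hold simultaneously for all positive $w$ with $\sum_iw_i=pq$.*

1. *The function $f_w$ is bounded below if and only if $w\in\Pi$.*
2. *If $n>p/q+q/p$, then $f_w$ attains its minimum if and only if $w$ is interior to $\Pi$, that is, $\langle c,w\rangle>\kappa_n(c)$ for every nonconstant $c$. The minimizer in $\mathcal M$ is then unique.*

*Proof.* See Section 7. ∎

**Remark 1.** Resample three generic $3\times2$ matrices ten times. By (6), the multiplicities $(6,2,2)$ give a unique estimate, while $(6,3,1)$ give none. Thus the largest weight does not decide existence, as it does for vectors.

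**Remark 2.** The condition on $n$ in item 2 cannot be relaxed to $n>\max(p/q,q/p)$, which is the condition stated for equal weights in Theorem 2 of Soloveychik and Trushin (2016). Take $(p,q,n)=(3,2,2)$, so that $\Pi=\{(3,3)\}$. Almost surely both $(X_1,X_2)$ and $(2X_1,X_2)$ have Gaussian MLEs. Both fits have equal leverages, so both are stationary points, and hence minimizers, of the geodesically convex function $f_{(3,3)}$. They are distinct, because $\tau_1/\tau_2$ equals $1$ at the first and $1/4$ at the second.

## 6. Proof of Theorem 1

### 6.1. Additional Notations

We regard a sample $E$ of size $p_E\times q_E$ as a tuple of linear maps $E_i:U_E\to V_E$, where $U_E=\mathbb C^{q_E}$ and $V_E=\mathbb C^{p_E}$. One of the two dimensions may be zero.

A *subsample* is a pair of complex subspaces $V'\subseteq V_E$, $U'\subseteq U_E$ with $E_iU'\subseteq V'$ for all $i$. It is *trivial* if it is $(0,0)$ or $(V_E,U_E)$. For dimensions $(r,d)=(\dim V',\dim U')$ put
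$$\theta_E(r,d)=q_Er-p_Ed.$$
The sample is *stable* if $\theta_E>0$ on all nontrivial subsamples.

For two samples $E,F$ define the linear map
$$D_{EF}:\operatorname{Hom}(V_F,V_E)\oplus\operatorname{Hom}(U_F,U_E)\to\operatorname{Hom}(U_F,V_E)^n,$$
$$D_{EF}(A,B)=(AF_i-E_iB)_i.$$

### 6.2. Stable Samples

The first lemma collects known facts, with proofs for completeness. Item 3 is a case of King's (1994) theorem, and item 4 is the dimension count of Soloveychik and Trushin (2016).

**Lemma 1.**

1. *If $E,F$ are stable and $p_Eq_F>p_Fq_E$, then $D_{EF}$ is injective.*
2. *If $E$ is stable, then $\ker D_{EE}$ is spanned by $(I,I)$.*
3. *If $X$ is real and stable and $p,q\ge1$, then $\sum_i\tau_i$ has compact sublevel sets in $\mathcal M$, and $X$ is equivalent to a real balanced sample.*
4. *If $\Delta>0$, almost every real sample is stable.*

*Proof.* 1) Let $(A,B)\in\ker D_{EF}$ have ranks $(r,d)$. Its image is a subsample of $E$ and its kernel is a subsample of $F$. Hence $q_Er\ge p_Ed$ and $q_Fr\le p_Fd$. Together with $p_Eq_F>p_Fq_E$, this forces $r=d=0$.

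2) For $E=F$ the same inequalities give $\theta_E(r,d)=0$, so $(A,B)$ is zero or invertible. Apply this to $(A-\lambda I,B-\lambda I)$, where $\lambda$ is an eigenvalue of $A\oplus B$.

3) Parametrize $\mathcal M$ as $(e^{-A},e^{B})$ with $A,B$ symmetric and traceless. Take $(A,B)\ne0$, with eigenvalues $\alpha_v$ and $\beta_u$. In orthonormal eigenbases,
$$\tau_i(e^{-tA},e^{tB})=\sum_{v,u}(X_i)_{vu}^2\,e^{t(\alpha_v-\beta_u)}. \tag{8}$$
Suppose $\sum_i\tau_i$ is bounded for $t\ge0$. Then for every $x$, the eigenvectors with eigenvalues at most $x$ span a subsample. The integral over $x$ of its value of $\theta_X$ is $p\operatorname{Tr}B-q\operatorname{Tr}A=0$. But the integrand is nonnegative, and it is positive between the smallest and the largest eigenvalue of $A\oplus B$. This is a contradiction.

By convexity of (8), a sublevel set containing $(A,B)=0$ is star-shaped. It is closed and contains no ray, so it is compact. At a minimizer, the whitened sample satisfies (2) up to a common positive factor.

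4) A nontrivial pair $(r,d)$ with $qr\le pd$ has $d>0$ and $r<p$. The complex samples having a subsample of these dimensions form a subvariety of codimension at least
$$nd(p-r)-r(p-r)-d(q-d)\ge d(p-r)\Big(n-\frac pq-\frac qp\Big)>0.$$
Its real points have measure zero. ∎

**Lemma 2.** *Let $E,F$ be stable with $p_Eq_F-p_Fq_E=1$, and let $N\in\operatorname{Hom}(U_F,V_E)^n$ lie outside the image of $D_{EF}$. Then the sample*
$$M_i=\begin{pmatrix}E_i&N_i\\0&F_i\end{pmatrix}$$
*is stable.*

*Proof.* We have $p_E,q_F\ge1$. As linear forms in $(r,d)$,
$$\theta_M=\theta_E+\theta_F,\qquad p_E\theta_F=r+p_F\theta_E,\qquad q_F\theta_E=q_E\theta_F-d.$$
A subsample of $M$ has an intersection $E'$ with $E$ and a projection $F'$ to $F$. Its value of $\theta_M$ is $\theta_M(E')+\theta_M(F')$.

If $E'\ne0$, then $\theta_E(E')\ge0$ forces $r\ge1$, and the second identity gives $\theta_F(E')\ge1$. So $\theta_M(E')\ge1$, and $\theta_M(E')\ge2$ if $E'$ is nontrivial.

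If $F'$ is nontrivial, then $\theta_F(F')\ge1$ forces $d<q_F$, and the third identity gives $\theta_E(F')>-1$. So $\theta_M(F')\ge1$. Finally, $\theta_M(F)=-1$.

A nontrivial subsample with $\theta_M\le0$ must therefore have $E'=0$ and $F'=F$. It is then the graph of a pair of maps $(A,B)$ from the spaces of $F$ to those of $E$. Its invariance says that $N=D_{EF}(A,B)$, which is excluded. ∎

### 6.3. Gradings

Fix $c\in\mathbb R^n$. A *$c$-grading* of a sample $E$ assigns a real height $\eta$ to every standard basis vector of $V_E$ and $U_E$ so that
$$(E_i)_{vu}\ne0\quad\Longrightarrow\quad\eta(v)-\eta(u)=c_i.$$
For graded $E,F$ we give degrees to matrix units as follows.

- In the domain of $D_{EF}$, the unit sending $x$ to $y$ has degree $\eta(x)-\eta(y)$.
- In the target, the unit sending $u$ to $v$ in the $i$-th component has degree $c_i+\eta(u)-\eta(v)$.

Degrees add under composition, and $E,F$ have degree zero, so $D_{EF}$ preserves degrees. We call the ordered pair $(E,F)$ *good* if $D_{EF}$ is onto in every negative degree.

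Let $\Gamma(E,F)=\sum_d\gamma_dt^d$, where $\gamma_d$ is the dimension of the target minus that of the domain in degree $d$. With $v_E(t)=\sum_vt^{\eta(v)}$ and $u_E(t)=\sum_ut^{\eta(u)}$,
$$\Gamma(E,F)=\Big(\sum_it^{c_i}\Big)v_E(t^{-1})u_F(t)-v_E(t^{-1})v_F(t)-u_E(t^{-1})u_F(t). \tag{9}$$
For a graded sample of any size we put
$$L(E)=q\sum_v\eta(v)-p\sum_u\eta(u),$$
where $p,q$ are the fixed dimensions of the problem.

The diagonal matrices of heights of a graded sample $X$ solve
$$AX_i-X_iB=c_iX_i,\qquad i=1,\dots,n. \tag{10}$$
Passing to an equivalent sample conjugates $A$ and $B$. If a balanced $p\times q$ sample $Y$ satisfies (10), then pairing with $Y_i$ and summing gives
$$\langle c,h(Y)\rangle=q\operatorname{Tr}A-p\operatorname{Tr}B. \tag{11}$$
In particular, $\langle c,h(Y)\rangle=L(Z)$ whenever $Y$ is balanced and equivalent to a $c$-graded sample $Z$.

Given a graded $p\times q$ sample $Z$, write $\mathcal R=\bigoplus_d\mathcal R_d$ for the target of $D_{ZZ}$, decomposed by degree. This is the space of all complex $p\times q$ samples.

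**Lemma 3.** *Let $Z$ be a $c$-graded $p\times q$ sample with $(Z,Z)$ good. Then every complex balanced sample $Y$ satisfies*
$$\langle c,h(Y)\rangle\ge L(Z).$$
*If equality holds, then $Y$ is equivalent to an element of $\mathcal R_0$, and so satisfies (10) for some $A,B$.*

*Proof.* Let $W=\bigoplus_{d\ge0}\mathcal R_d$ and consider the map
$$GL_p\times GL_q\times W\to\mathcal R,\qquad(A,B,X)\mapsto(AX_iB^{-1})_i.$$
Its differential at $(I,I,Z)$ has image $\operatorname{im}D_{ZZ}+W=\mathcal R$. Hence the image of the map contains a nonempty Zariski open set and is dense.

List both bases by increasing height. Upper triangular matrices are combinations of units of nonnegative degree, so they preserve $W$. By the QR decomposition, the image of our map is $(U(p)\times U(q))\cdot W$. This set is closed because the unitary groups are compact. It is therefore all of $\mathcal R$.

Unitary changes of bases preserve (2) and $h$, so we may assume $Y\in W$. By (2), the squared moduli of the entries add up to $q$ in each row and to $p$ in each column, when summed over $i$ as well. Thus
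$$\langle c,h(Y)\rangle-L(Z)=\sum_{i,v,u}\big(c_i+\eta(u)-\eta(v)\big)\,|(Y_i)_{vu}|^2\ge0,$$
with equality only if $Y\in\mathcal R_0$. ∎

### 6.4. Trees

The graph of a sample has its rows and columns as vertices, and one edge for each nonzero entry $(E_i)_{vu}$. We call the sample a *tree* if its entries are $0$ or $1$ and its graph is a tree. A tree has a $c$-grading for every $c$, and the heights can be chosen to be integers when $c$ is integral.

**Lemma 4.** *Let $c\in\mathbb R^n$. If the recursion fails, there is no balanced $p\times q$ sample. Otherwise there is a stable $c$-graded tree $M$ of size $(p/g)\times(q/g)$ such that $Z=M^{\oplus g}$ has $(Z,Z)$ good and $L(Z)=\kappa_n(c)$.*

*Proof.* Adding a constant $\lambda$ to all $c_i$ adds $\lambda$ to $s_1$ and changes nothing else in the recursion, so it adds $\lambda pq$ to $\kappa_n$. Adding $\lambda$ to all row heights at the same time keeps all degrees and adds $\lambda pq$ to $L(Z)$. We may therefore assume $c\ge0$.

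Let $(a_k,b_k)$ be the value of $(a,b)$ at step $k$. We show by induction that at the start of step $k$ there are stable graded trees $E,F$ with the following properties:

- (i) $p_Eq_F-p_Fq_E=1$ and $a(p_E,q_E)+b(p_F,q_F)=(p,q)$;
- (ii) $G=\begin{pmatrix}\Gamma(E,E)&\Gamma(E,F)\\\Gamma(F,E)&\Gamma(F,F)\end{pmatrix}$;
- (iii) all four ordered pairs formed from $E$ and $F$ are good;
- (iv) $aL(E)+bL(F)=\sum_{j<k}s_ja_jb_j$.

For $k=1$, take $E$ of size $1\times0$ and $F$ of size $0\times1$, with zero heights.

Assume (i)–(iv). From (i) we get
$$qp_E-pq_E=b. \tag{12}$$
By Lemma 1, $D_{EF}$ is injective. So the coefficient of $t^d$ in $G_{12}$ is the dimension of the cokernel of $D_{EF}$ in degree $d$.

*Failure.* If $G_{12}=0$, then $D_{EF}$ is onto. Grade $Z=E^{\oplus a}\oplus F^{\oplus b}$ anew, for the zero cost vector, with height $1$ on the copies of $E$ and height $0$ on those of $F$. Negative degrees occur only in the blocks $D_{EF}$, so $(Z,Z)$ is good. By (12), $L(Z)=ab>0$. For a balanced sample, Lemma 3 would give $0\ge ab$. Hence none exists.

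*Shifting.* Otherwise $s_k\ge0$ by (iii), and $D_{EF}$ is onto in all degrees below $s_k$. Raise all heights of $E$ by $s_k$. This lowers the degrees in $D_{EF}$ by $s_k$, raises those in $D_{FE}$ by $s_k$, and leaves $D_{EE}$ and $D_{FF}$ unchanged. Thus (iii) still holds, and the matrix in (ii) changes as in the first part of the step. By (12), the sum in (iv) increases by $s_ka_kb_k$.

*Gluing.* Now $D_{EF}$ is not onto in degree zero. Choose a matrix unit $N$ of degree zero outside its image and form $M$ as in Lemma 2. Then $M$ is stable and graded. It is a tree, since it joins two trees by one edge.

For every graded sample $T$, the map $D_{MT}$ is block triangular with diagonal blocks $D_{ET}$ and $D_{FT}$. Likewise, $D_{TM}$ is block triangular with diagonal blocks $D_{TE}$ and $D_{TF}$. Such a map is onto in each degree in which both diagonal blocks are onto. Taking $T=E,F$ and then $T=M$, we see that all pairs formed from $E,F,M$ are good. Moreover, $L(M)=L(E)+L(F)$, and by (9) the function $\Gamma$ is additive in the same way in each argument.

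If $a>b$, continue with the pair $(E,M)$. If $a<b$, continue with $(M,F)$. In both cases (i)–(iv) hold at step $k+1$.

If $a=b$, both equal $g$. Then $Z=M^{\oplus g}$ has size $p\times q$, the pair $(Z,Z)$ is good, and $L(Z)=\sum_js_ja_jb_j$. This equals (4), because $a_jb_j=\sum_{k\ge j}m_k^2$. ∎

### 6.5. Invariants and the Weighted Objective

Suppose the recursion never fails. Let $\mathcal T$ be the set of samples $Z$ produced by Lemma 4 as $c$ varies, with their gradings forgotten. It is finite, since all entries are $0$ or $1$.

By Lemma 1, each tree $M$ is equivalent to a real balanced sample $M'$. Hence $Z$ is equivalent to the real balanced sample $Y^Z=\sqrt g\,(M')^{\oplus g}$. Put
$$h^Z=h(Y^Z),\qquad K=\operatorname{conv}\{h^Z:Z\in\mathcal T\}.$$
Applying (11) to integer gradings for the coordinate vectors $c$ shows that $h^Z\in\mathbb Z^n$.

**Lemma 5.** *There is a set of real samples of full measure such that each $X$ in it has all $X_i\ne0$ and the following properties.*

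1. *There is a constant $C$ with $f_w\ge-C$ on $\mathcal M$ for all $w\in K$.*
2. *If $X$ satisfies (10) for some $c\in\mathbb R^n$ and complex $A,B$, then $\langle c,\cdot\rangle$ is constant on $K$.*

*Proof.* Fix $Z\in\mathcal T$. Equations (2) say that $Y^Z$ is a critical point of the norm on its $SL_p(\mathbb C)\times SL_q(\mathbb C)$ orbit. Such an orbit is closed (Kempf and Ness, 1979). Invariant polynomials separate disjoint closed invariant sets (Mumford et al., 1994), so some invariant vanishes at $0$ but not at $Y^Z$.

The components of this invariant that are homogeneous in each $X_i$ are again invariant. Choose one, $\Phi_Z$, with $\Phi_Z(Y^Z)\neq0$. Let $k$ be its multidegree and put $\nu=\sum_ik_i/pq>0$. Invariance and homogeneity give
$$\Phi_Z(e^{tA}Xe^{-tB})=e^{t\nu(q\operatorname{Tr}A-p\operatorname{Tr}B)}\,\Phi_Z(X).$$
If $X$ satisfies (10), the left side also equals $e^{t\langle c,k\rangle}\Phi_Z(X)$. Thus (10) and $\Phi_Z(X)\ne0$ imply
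$$\langle c,k\rangle=\nu(q\operatorname{Tr}A-p\operatorname{Tr}B). \tag{13}$$
The sample $Y^Z$ satisfies (10) for every $c$, with suitable $A,B$. Comparing (11) with (13) gives $k=\nu h^Z$.

Take the real samples with all $X_i\ne0$ and $\Phi_Z(X)\ne0$ for all $Z\in\mathcal T$. They have full measure. Item 2 follows from (13), which shows that $\langle c,h^Z\rangle$ does not depend on $Z$. For $(P,Q)\in\mathcal M$,
$$0<|\Phi_Z(X)|=|\Phi_Z(P^{-1/2}XQ^{-1/2})|\le\text{const}\cdot\prod_i\tau_i(P,Q)^{\nu h_i^Z/2}.$$
So $f_{h^Z}$ is bounded below. On $\mathcal M$ the function $f_w$ is linear in $w$, and item 1 follows. ∎

**Lemma 6.** *Let $X$ be any real sample with all $X_i\ne0$, and let $w\ge0$ satisfy $\sum_iw_i=pq$. If $f_w$ is bounded below, then $w\in\Pi$. At a minimizer, the sample*
$$Y_i=\sqrt{w_i/\tau_i}\;P^{-1/2}X_iQ^{-1/2} \tag{14}$$
*is balanced.*

*Proof.* At every $(P,Q)$ the sample (14) has $\|Y_i\|^2=w_i$. Use the affine invariant metric on pairs of positive definite matrices, which is complete. In the normal coordinates $(P^{1/2}e^AP^{1/2},Q^{1/2}e^BQ^{1/2})$, the gradient of (7) at the origin is
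$$\Big(qI-\sum_iY_iY_i^\top,\ \ pI-\sum_iY_i^\top Y_i\Big).$$
This proves the second claim.

A smooth function that is bounded below on a complete Riemannian manifold has points with arbitrarily small gradient (Ekeland, 1974). The corresponding samples (14) are bounded. A limit point of them is balanced and has leverage vector $w$. ∎

### 6.6. The Known Mean Case

*Proof of Theorem 1.* The case of failure is contained in Lemma 4, so suppose the recursion never fails.

1) Given $c$, take $Z$ from Lemma 4. By Lemma 3, $\langle c,h(Y)\rangle\ge\kappa_n(c)$ for every complex balanced $Y$. By (11), the real sample $Y^Z$ attains equality.

2) The same argument shows that $\min_K\langle c,\cdot\rangle=\kappa_n(c)$ for all $c$. Since $K$ is closed and convex, $h(Y)\in K$ for every complex balanced $Y$. Conversely, $K\subseteq\Pi$ by Lemmas 5 and 6. Hence $\Pi=K$.

3) The set $\Pi$ is convex and invariant under permutations, which act irreducibly on $\{x:\sum_ix_i=0\}$. So $\Pi$ is either the point with equal coordinates or has dimension $n-1$. By (4), $\Pi_n(p,q)=g^2\,\Pi_n(p/g,q/g)$, and we may assume $g=1$.

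For a tree $M$ from Lemma 4, the kernel of $D_{MM}$ is spanned by $(I,I)$, which has degree zero. Its cokernel therefore has dimension $\Delta+1$. In particular $\Delta\ge-1$.

If $\Delta=-1$, then $D_{MM}$ is onto, so $(M,M)$ is good for every $c$ and every $c$-grading. Lemma 3 and (11) give $\langle c,h\rangle\ge\langle c,h^M\rangle$ for all $c$ and all $h\in\Pi$. Hence $\Pi=\{h^M\}$.

If $\Delta=0$, coprimality forces $p=q=1$ and $n=2$, and $\Pi$ is a segment.

Let $\Delta>0$, and suppose that $\Pi$ is a point. Take $c=(1,2,\dots,n)$ and the corresponding tree $M$, whose heights are integers. Every balanced sample now gives equality in Lemma 3. By items 3 and 4 of Lemma 1, almost every real sample is equivalent to an element of $\mathcal R_0$. So the map $GL_p\times GL_q\times\mathcal R_0\to\mathcal R$ is dominant, and its differential is onto at some point. By equivariance we may take this point to be $(I,I,X)$.

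It follows that $D_{XX}$ is onto in all nonzero degrees. The map $D_{MM}$ acts between the same graded spaces and is injective in those degrees. The dimensions therefore agree, and the Laurent polynomial $\Gamma(M,M)$ is constant. By (9), its value at $t=1$ is $\Delta>0$. At a primitive $n$-th root of unity $\zeta$ we have $\sum_i\zeta^{c_i}=0$, so its value there is
$$-|v_M(\zeta)|^2-|u_M(\zeta)|^2\le0.$$
This is a contradiction. ∎

### 6.7. The Unknown Mean Case

*Proof of Corollary 1.* The possible leverage vectors are the $h(Y)$ with $Y$ real, balanced and $\sum_iY_i=0$. Let $C=\operatorname{diag}(c)$ and $e=(1,\dots,1)^\top/\sqrt n$. Choose an $n\times(n-1)$ matrix $O$ whose columns form an orthonormal basis of $e^\perp$ and for which $O^\top CO$ is diagonal. By Cramer's rule,
$$\det(zI-O^\top CO)=\det(zI-C)\;e^\top(zI-C)^{-1}e=\frac1n\frac{d}{dz}\prod_i(z-c_i).$$
So we may take $O^\top CO=\operatorname{diag}(c')$.

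The substitution $Y_i=\sum_jO_{ij}Y'_j$ is a bijection from balanced samples of length $n-1$ to balanced samples of length $n$ with zero sum. It gives
$$\sum_ic_i\|Y_i\|^2=\sum_jc'_j\|Y'_j\|^2,$$
and Theorem 1 proves the first claim.

For $c=(-1,0,\dots,0)$ we have $c'=(-\frac{n-1}n,0,\dots,0)$. Hence the maximum of $\tau_1=nh_1$ is $(n-1)H_{n-1}(p,q)$. ∎

## 7. Proof of Theorem 2

If $\Pi$ is empty, item 1 follows from Lemma 6 alone. Otherwise it follows from Lemmas 5 and 6, since $\Pi=K$.

Now let $\Delta>0$. Almost surely $X$ is stable and has the properties in Lemma 5. Fix such an $X$. The choice does not involve $w$.

**Lemma 7.** *Let $X'$ be obtained from $X$ by an equivalence and by multiplying each $X_i$ by a nonzero scalar. If $X'$ satisfies (10), then $c$ is constant and $A,B$ are scalar matrices.*

*Proof.* After conjugating $A$ and $B$, the sample $X$ itself satisfies (10). By Lemma 5, $\langle c,\cdot\rangle$ is constant on $\Pi$. Since $\dim\Pi=n-1$, all $c_i$ are equal. Then $(A-c_1I,B)\in\ker D_{XX}$, and item 2 of Lemma 1 applies. ∎

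*Proof of Theorem 2, item 2.*

**Interior weights.** Let $e_1,\dots,e_n$ be the coordinate vectors. Choose $\varepsilon>0$ with $w+\varepsilon(e_j-e_i)\in\Pi$ for all $i,j$. Applying Lemma 5 to these vectors gives
$$\varepsilon\ln(\tau_i/\tau_j)\le f_w+C\qquad\text{on }\mathcal M.$$
Also $\min_i\tau_i\le e^{f_w/pq}$. Hence $\sum_i\tau_i$ is bounded on every sublevel set of $f_w$. These sets are compact by Lemma 1, so the minimum is attained.

**Boundary weights.** Let $w$ be a positive boundary point of $\Pi$. There is a nonconstant $c$ with $\langle c,w\rangle=\kappa_n(c)$. At a minimizer, the sample (14) would be balanced with leverage vector $w$. It would give equality in Lemma 3 for the sample $Z$ of Lemma 4, and so would satisfy (10). This contradicts Lemma 7. For $w\notin\Pi$ there is no minimum by item 1.

**Uniqueness.** Suppose $f_w$ has two minimizers in $\mathcal M$. After whitening the sample by the first, they are $(I,I)$ and $(e^{-A},e^B)$, with $A,B$ symmetric and traceless. By (8), each $\ln\tau_i(e^{-tA},e^{tB})$ is convex in $t$. Their combination with the positive weights $w_i$ is constant on $[0,1]$, so each of them is affine there.

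The logarithm of a positive sum of exponentials is affine only if all the exponents coincide. Hence $\alpha_v-\beta_u$ takes a single value $c_i$ on the nonzero entries of the whitened $X_i$. This is (10). By Lemma 7 the matrices $A$ and $B$ are scalar, and since they are traceless they vanish. The two minimizers coincide. ∎
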